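\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf The Price of an Oblivious Receiver in\\ Privacy Constrained Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper measures the cost of the defining assumption in the privacy game of Akyol, Langbort and Ba\c{s}ar, namely that the receiver ignores privacy and publishes its best estimate. Distortion is mean squared error, and the benchmark is a receiver that cooperates under the same leakage budget. We first allow any source of finite variance and any channel, with one transmitter and no side information. If a cooperating receiver explains a fraction $F$ of the variance, an oblivious one can be made to explain $F^3$, so the distortion at most triples. The factor $3$ cannot be lowered for power constrained channels, and $F^3$ cannot be raised at any $F$ if the input must also have zero mean. Next, on the scalar Gaussian channel with signal-to-noise ratio $P$, the worst ratio of explained variances over real sources is exactly $P/(1+P)$. Uniformly in $P$, the worst exponent is $2$ rather than $3$ for sources of any fixed dimension $d\ge2$. Finally, we give a Gaussian source and a Gaussian secret to two transmitters who speak in that order. The price is then unbounded. For long blocks we find the exact trade-off at all positive leakages when the squared correlation is at most $1/2$, and at low distortion otherwise.
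\end{abstract}

\section{Introduction}
This paper is about the cost of a receiver that does not care about privacy. Suppose that a meter reports a reading $X$ over a noisy link, that $X$ is correlated with a private attribute $\theta$, and that the operator's estimate of $X$ becomes public. An operator who cooperates can discard part of what it hears, or randomize, before it publishes. An \emph{oblivious} operator publishes its conditional mean, and the transmitter must secure privacy without its help. How much distortion does this add? Is the loss smaller on a Gaussian channel? What happens when $X$ and $\theta$ are held by different transmitters?

Akyol, Langbort and Ba\c{s}ar \cite{alb} posed communication with an oblivious receiver as a Stackelberg game. For jointly Gaussian variables they found linear equilibria over a noiseless link and over a Gaussian channel. Related Gaussian games are studied in \cite{farokhi,kazikli}, and a version with several informed transmitters in \cite{network}. In the two settings just named, obliviousness happens to be free (Remark~\ref{rem:free}). We determine how far this fact extends. We know of no earlier bound on the price for general sources and channels. The nearest result in form is the square law of Jia, Wang and Xu \cite{parts}, which compares decentralized with centralized senders in a persuasion problem without a privacy constraint.

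Both resources available to a cooperating receiver have been studied. Channel noise is used as a privacy mechanism in \cite{alb,liu}, and a randomized decoder helps to hide the reconstruction itself in \cite{kittichokechai}. Our first theorem limits what the two are worth together in the present model. Its proof uses posterior sampling, the device behind the factor $2$ of Blau and Michaeli \cite{blau} for perceptual quality. We also borrow flash signaling \cite{verdu}, lattice binning and hashing \cite{zamir,ling}, and the optimality of gradients of convex functions in quadratic transport \cite{brenier}.

Our results are as follows.
\begin{itemize}
\item For one transmitter and no side information, we prove the cube law and the factor $3$, and show that neither can be improved over channels with input constraints (Theorems \ref{thm:cube} and \ref{thm:tight}).
\item For the scalar Gaussian channel, we find the worst ratio for real sources at each signal-to-noise ratio, and the worst exponent in each fixed source dimension $d\ge2$ (Theorems \ref{thm:snr} and \ref{thm:square}).
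\item For two transmitters with Gaussian data, the source holder speaking first, we prove a lower bound at every block length and attain it asymptotically over an explicit range (Theorem \ref{thm:two}). If the correlation satisfies $0<\rho^2\le1/2$, vanishing leakage per symbol costs exactly half of the variance. With a cooperating receiver it costs the fraction $\rho^2$.
\end{itemize}

\section{Preliminaries}
\subsection{Notation}
Random variables take values in standard Borel spaces, and logarithms are natural. We write $H$ for entropy, $h$ for differential entropy, $I$ for mutual information and $\phi$ for the standard normal density. For a random vector, $\Var X=\E\|X-\E X\|^2$. We put $x_+=\max(x,0)$ and $\sgn 0=1$. The maximum entropy bound is the statement that the Gaussian law maximizes $h$ for a given covariance or second moment. For centered $X$, the Cauchy--Schwarz inequality gives
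\begin{equation}\label{eq:cs}
\Var \E[X|Y]\ \ge\ \frac{(\E\langle X,\psi\rangle)^2}{\E\|\psi\|^2}
\end{equation}
for every nonzero, square integrable, possibly randomized function $\psi$ of $Y$.

\subsection{Setting-1: Arbitrary Channel}
The source $X\in\mathbb R^d$ has $0<\Var X<\infty$, and its joint law with the private variable $\theta$ is arbitrary. A randomized encoder maps $(X,\theta)$ to the input $U$ of a fixed channel with output $Y$. The law of $U$ must lie in a given nonempty set of \emph{admissible} laws. The receiver sees only $Y$ and publishes $\hat X$. An inspector sees only $\hat X$, and we require
\begin{equation}\label{eq:priv}
I(\theta;\hat X)\le\epsilon .
\end{equation}
This is the conditional entropy constraint of \cite{alb}, written as a leakage budget. Vector sources and channels with memory are included.

\begin{problem}[Stackelberg]\label{prob:S}
Find the infimum $D_S$ of $\E\|X-\hat X\|^2$ over admissible encoders such that $\hat X=\E[X|Y]$ satisfies \eqref{eq:priv}.
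\end{problem}

\begin{problem}[Team]\label{prob:T}
Find the infimum $D_T$ of $\E\|X-\hat X\|^2$ over admissible encoders and randomized decoders that together satisfy \eqref{eq:priv}.
\end{problem}

The corresponding \emph{fidelities} are
\[
F_S=1-\frac{D_S}{\Var X},\qquad F_T=1-\frac{D_T}{\Var X},
\]
and $0\le F_S\le F_T\le1$. Replacing a team's output $\hat X$ by $V=\E[X|\hat X]$ increases neither distortion nor leakage. We therefore consider only teams whose output satisfies $\E[X|V]=V$. Their fidelity is $\Var V/\Var X$.

\begin{lemma}\label{lem:sim}
Let a feasible team have input $U$, output $V$ and fidelity $f$.

(a) $\Var\E[V|U]\ge f^2\Var X$.

(b) Let the transmitter simulate the team, including the channel, to obtain $V$. Let it then send an input $U'$ that is generated from $V$ alone and has an admissible law. If $Y'$ is the channel output, this encoder is feasible in Problem~\ref{prob:S}, and $\E[X|Y']=\E[V|Y']$.
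\end{lemma}
\begin{proof}
Center $X$. The Markov chain $X-U-V$ gives
\[
f\Var X=\E\langle X,V\rangle=\E\langle X,\E[V|U]\rangle,
\]
and (a) follows by Cauchy--Schwarz. Part (b) follows from the chain $(X,\theta)-V-U'-Y'$, data processing, and $\E[X|V]=V$.
\end{proof}

\subsection{Setting-2: Gaussian Channel}
Here $Y=U+Z$, where $U$ is real, $Z\sim\mathcal N(0,1)$ is independent of $(X,\theta,U)$, and $\E U^2\le P$ with $P>0$. This is the noisy setting of \cite{alb} without the Gaussian assumption on $(X,\theta)$.

\begin{remark}\label{rem:free}
For a jointly Gaussian scalar pair $(X,\theta)$ we have $F_S=F_T$. Indeed, replace the team's $V$ by a variable $V_G$ that is jointly Gaussian with $(X,\theta)$ and has the same second order statistics. By the maximum entropy bound, $I(\theta;V_G)\le\epsilon$ and $I(X,\theta;V_G)\le\frac12\log(1+P)$. Hence $V_G$ is an affine function of the channel output under an admissible linear encoder, and an oblivious receiver publishes it. Over an unconstrained noiseless link, the transmitter can simply send $V$.
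\end{remark}

\subsection{Setting-3: Two Transmitters}
Now $X\sim\mathcal N(0,I_n)$ and $\theta=\rho X+N$, where $0<\rho<1$, $\nu=1-\rho^2$, and $N\sim\mathcal N(0,\nu I_n)$ is independent of $X$. Transmitter 1 sees $X$ and sends $Y_1$. Transmitter 2 sees $(\theta,Y_1)$ and sends $Y_2$. They may randomize independently, and the messages are unrestricted. The receiver sees $Y=(Y_1,Y_2)$ without noise. The inspector still sees only $\hat X$.

\begin{problem}\label{prob:two}
Find the infimum $D_S^{(2)}$ of $\frac1n\E\|X-\hat X\|^2$ over all $n$ and all pairs of encoders such that $\hat X=\E[X|Y]$ satisfies $I(\theta;\hat X)\le n\epsilon$.
\end{problem}

Put $r=\sqrt{1-e^{-2\epsilon}}$. We assume $0<r<\rho$, since for $r\ge\rho$ the source can be revealed. By the maximum entropy bound, the constraint implies
\begin{equation}\label{eq:corr}
\E\langle\hat X,\theta\rangle\le r\sqrt{n\,\E\|\hat X\|^2}.
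\end{equation}
A cooperating receiver can be told both variables, so the team value is
\begin{equation}\label{eq:team}
D_T^{(2)}=\sin^2(\arccos r-\arccos\rho).
\end{equation}
The lower bound in \eqref{eq:team} is \eqref{eq:corr} and the triangle inequality for angles in $L^2$. It is attained by a multiple of $X+\alpha\theta$ for a suitable $\alpha$, as in \cite{alb}.

We shall use Poltyrev's theorem \cite{poltyrev} in the following form. For each $v>0$ there are lattices $\Lambda\subset\mathbb R^n$ whose cell volumes satisfy
\[
\log\vol\Lambda=\tfrac n2\log(2\pi ev)+o(n),
\]
and for which the lattice point $J$ nearest to $G\sim\mathcal N(0,vI_n)$ satisfies $\PP(J\ne0)\to0$.

\begin{lemma}\label{lem:lattice}
For these lattices, $\E\|J\|^2=o(n)$, $H(J)=o(n)$, and $h(G\bmod\Lambda)\ge\log\vol\Lambda-o(n)$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $\E[\|G\|^2;J\ne0]=o(n)$. Since $\|J\|\le2\|G\|$, the first claim follows. Let $G'$ be independent of $J$, with the law of $G$ given $J=0$. Then $\E\|G'\|^2=nv+o(n)$, and
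\[
h(G')=\log\PP(J=0)+\tfrac n2\log(2\pi v)+\frac{\E\|G'\|^2}{2v},
\]
which is $h(G)+o(n)$. The translates of the Voronoi cell are essentially disjoint, so $H(J)+h(G')=h(J+G')$. The maximum entropy bound makes this at most $h(G)+o(n)$, which proves the second claim. The third follows from $h(G)\le H(J)+h(G-J)$.
\end{proof}

\section{Main Results}
\subsection{Arbitrary Channel}
The transmitter can run the team's system in private, draw a fresh input that is consistent with the result, and send that input.

\begin{theorem}\label{thm:cube}
In Setting-1, for every source, channel, admissible set and $\epsilon\ge0$,
\[
F_S\ge F_T^3,\qquad\text{and hence}\qquad D_S\le3D_T .
\]
\end{theorem}

\begin{remark}
The encoder below satisfies $I(\theta;U')\le\epsilon$, so it remains private against an inspector who taps the channel input. The proof uses only that privacy is preserved by post-processing. It therefore also applies to differential privacy with respect to $\theta$, or to a lower bound on the inspector's estimation error.
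\end{remark}

\begin{proof}
Center $X$ and take a feasible team of fidelity $f>0$. In Lemma~\ref{lem:sim}(b), draw $U'$ from the conditional law of $U$ given $V$. Then $(U',V)$ has the law of $(U,V)$, so $U'$ is admissible. Let $V'$ be the result of applying the team's decoder to $Y'$. Given $U'$, the variables $V$ and $V'$ are independent and identically distributed. Hence
\[
\E\langle X,V'\rangle=\E\langle V,V'\rangle=\Var\E[V|U]\ge f^2\Var X,
\]
while $\E\|V'\|^2=f\Var X$. By \eqref{eq:cs}, $\Var\E[X|Y']\ge f^3\Var X$. Let $f\to F_T$, and use $1-f^3\le3(1-f)$.
\end{proof}

We next show that no other encoder does better in general. Fix $p,\tau\in(0,1)$. Let $\theta\in\{0,1\}$ have mean $p$, let $G$ be an independent fair sign, and put $X=\theta G$. The input alphabet is $\{-1,0,1\}$, with $\E U^2\le p$. Let $B=U$ if $U\neq0$, and let $B$ be a fresh fair sign if $U=0$. With probability $1-\tau$ the channel outputs $B$. With probability $\tau$ it outputs a marked copy $U^*$ of its input. There are thus five outputs.

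\begin{theorem}\label{thm:tight}
For this source and channel, and $\epsilon=0$,
\[
F_T=p,\qquad F_S\le\frac{p^3}{1-\min(p,1-p)^2}+\tau .
\]
If admissible inputs must also have $\E U=0$, then $F_T=p$ and $F_S\le p^3+\tau$.
\end{theorem}

\begin{remark}
With $p=1-\eta$ and $\tau=\eta^2$, the first bound gives $D_S/D_T\ge3-O(\eta)$. The second shows that the cube is the best possible function at every value of $F_T$. The gaps persist for sufficiently small positive budgets. Indeed, the encoders form a compact set, the law of $(X,\theta,\hat X)$ is weakly continuous on it, and mutual information is lower semicontinuous. So $F_S$ is right continuous at $\epsilon=0$.
\end{remark}

\begin{proof}
We have $\Var X=p$. If $V$ is independent of $\theta$, then $|\E[X|V]|\le\E[\theta|V]=p$, so $F_T\le p$. For equality, send $U=X$. The receiver generates $B$ itself whenever the output is marked, and publishes $pB=\E[X|B]$. The sign $B$ is fair under both values of $\theta$.

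Now fix an encoder that is feasible in Problem~\ref{prob:S}, and put $\mu=\E U$. Since $B$ is binary and $\E[B|X,U]=U$,
\begin{equation}\label{eq:five}
\Var\hat X\le\Var\E[X|B]+\tau p=\frac{(\E XU)^2}{1-\mu^2}+\tau p .
\end{equation}
Let $k_u=\E[X|B=u]$ for $u=\pm1$. If $k_1=k_{-1}$, the fidelity is at most $\tau$. Assume $k_1\ne k_{-1}$. We claim that $U$ is then independent of $\theta$.

Put $m_u=\E[X|U=u]$ and
\[
\delta_u=\PP(U=u|\theta=1)-\PP(U=u|\theta=0),
\]
so that $\sum_u\delta_u=0$. The input $0$ has probability at least $1-p$. If $u=\pm1$ is never used, set $m_u=m_0$. Then $k_u=m_0$ if $m_u=m_0$, and otherwise $k_u$ lies strictly between $m_0$ and $m_u$.

Call an output \emph{isolated} if no other output yields the same estimate. As $\hat X$ is independent of $\theta$, an isolated output has the same probability under both values of $\theta$. For the marked output $u^*$ this says $\delta_u=0$. For either unmarked output it says $\delta_1=\delta_{-1}$. The three numbers $m_u$ are not all equal, which leaves these cases.
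\begin{itemize}
\item They are distinct. Then the marked outputs with the largest and the smallest value are isolated.
\item $m_u\ne m_0=m_{-u}$ for some $u=\pm1$. Then $u^*$ and the unmarked output $u$ are isolated.
\item $m_1=m_{-1}\ne m_0$. Then $0^*$ is isolated, and so are both unmarked outputs, because $k_1\ne k_{-1}$.
\end{itemize}
In each case all the $\delta_u$ vanish, which proves the claim.

It follows that $|m_U|\le p$. For every constant $c$,
\[
|\E XU|=|\E\, m_U(U-c)|\le p\,\E|U-c| .
\]
Taking $c=0$ and $c=\sgn\mu$, we obtain from \eqref{eq:five}
\[
\frac{\Var\hat X}{\Var X}\le p\,\frac{\min(p,1-|\mu|)^2}{1-\mu^2}+\tau .
\]
The right side increases in $|\mu|$ up to $1-p$ and decreases afterwards. Since $|\mu|\le p$, both bounds follow.
\end{proof}

\subsection{Gaussian Channel}
For a real source, one can generate a private estimate and send it uncoded. At each signal-to-noise ratio, no scheme has a better worst-case guarantee.

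\begin{theorem}\label{thm:snr}
In Setting-2 with $d=1$, for every source and every $\epsilon\ge0$,
\[
F_S\ge\frac{P}{1+P}\,F_T .
\]
For each $P>0$, the infimum of $F_S/F_T$ over real sources with $F_T>0$ at $\epsilon=0$ equals $P/(1+P)$.
\end{theorem}

\begin{proof}
For the inequality, center $X$, take $U'=V\sqrt{P/\Var V}$ in Lemma~\ref{lem:sim}(b), and use \eqref{eq:cs} with $\psi=Y'$.

For the infimum, let $\theta\in\{0,1\}$ have mean $p$, let $G\sim\mathcal N(0,1)$ be independent of it, and put $X=\theta(b+G)$ with $b>0$. Write $\E_1$ for expectation given $\theta=1$. Let $q$ be the density of $Y$, and $q_i$ its density given $\theta=i$.

\emph{The team.} Send $U=a\theta G$ with $a^2=P/p$. The receiver sets $\tilde Y=Y$ if $q_1(Y)>q_0(Y)$. Otherwise it draws $\tilde Y$ from the density proportional to $(q_1-q_0)_+$. The probability of a redraw is larger under $\theta=0$ than under $\theta=1$ by exactly $\int(q_1-q_0)_+$. Hence $\tilde Y$ is independent of $\theta$, and the receiver may publish
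\[
V=\E[X|\tilde Y]=pb+p\,\E_1[G|\tilde Y].
\]
As $p\to0$, we have $\int(q_1-q_0)_+\to1$, so $\tilde Y/a-G\to0$ in probability given $\theta=1$. Truncating $\tilde Y/a$ at a large constant shows that the minimum mean squared error of $G$ given $\tilde Y$ and $\theta=1$ tends to zero. Thus $\Var V/p^2\to1$, and this ratio does not depend on $b$.

\emph{The oblivious receiver.} Fix $p$ and any feasible encoder. Since $\hat X=\E[X|\hat X]$ is independent of $\theta$,
\begin{equation}\label{eq:obl}
\hat X=pb+p\,\E_1[G|\hat X],
\end{equation}
and so $\E|\hat X-pb|\le p$. We also have $\hat X=b\,\E[\theta|Y]+\E[\theta G|Y]$, whose last term has $L^1$ norm at most $p$. With $\eta=\int(q_1-q)_+$, this gives
\[
2p\eta=\E\big|\E[\theta|Y]-p\big|\le 2p/b .
\]
Split $q_1$ into $\min(q_1,q)$ and $(q_1-q)_+$. These pieces have masses $1-\eta$ and $\eta$, and their second moments are at most $1+P$ and $1+P/p$. With $H_2$ the binary entropy, the maximum entropy bound yields
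\begin{align*}
h(q_1)\le H_2(\eta)&+\frac{1-\eta}2\log\frac{2\pi e(1+P)}{1-\eta}\\
&+\frac\eta2\log\frac{2\pi e(1+P/p)}{\eta}.
\end{align*}
As $b\to\infty$ we have $\eta\le1/b\to0$. Uniformly over feasible encoders, therefore,
\[
I(G;Y|\theta=1)\le h(q_1)-h(Z)\le\tfrac12\log(1+P)+o(1).
\]
Given $\theta=1$, every estimate of $G$ from $Y$ then has mean squared error at least $1/(1+P)-o(1)$. By \eqref{eq:obl}, $\Var\hat X/p^2\le P/(1+P)+o(1)$. Let $b\to\infty$ and then $p\to0$.
\end{proof}

Theorem~\ref{thm:snr} says little when $P$ is very small. There the cube law can still be improved. In Theorem~\ref{thm:tight} the receiver can rarely tell an idle input from an active one, whereas on the Gaussian channel a large input announces itself.

\begin{lemma}\label{lem:flash}
In Setting-2, let $V$ be a real randomized function of $Y$ with mean $0$ and variance $1$, and let $s=\Var\E[V|U]>0$. There is an input $U'$, generated from $V$, with $\E U'^2\le P$ and
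\[
\Var\E[V|Y']\ge\frac{s}{225\log(e/s)} .
\]
\end{lemma}
\begin{proof}
Note that $s\le1$. If $P\ge s/100$, uncoded transmission gives $P/(1+P)\ge s/101$. So assume $P<s/100$. Subtracting a constant from $U$ and $Y$, we may assume $\E U=0$.

We first show that large inputs account for a fixed share of $s$. By Jensen's inequality, the density of $Y$ is at least $e^{-P/2}\phi$. So $g(y)=\E[V|Y=y]$ satisfies $\int g^2\phi\le2$. Put $m(u)=\int g(y)\phi(y-u)\,dy$, so that $m(U)=\E[V|U]$. By Cauchy--Schwarz,
\[
m(0)^2\le2,\qquad (m(u)-m(0))^2\le2(e^{u^2}-1).
\]
Let $t=\log(s/(4P))>3$ and $\mathcal B=\{U^2>t\}$, so that $\PP(\mathcal B)\le P/t$. The complement of $\mathcal B$ contributes at most $2Pe^t=s/2$ to $\E(m(U)-m(0))^2$, which is at least $s$. Hence $s/2\le2\E[m(U)^2;\mathcal B]+4P/t$, and
\[
\E[V^2;\mathcal B]\ge\E[m(U)^2;\mathcal B]\ge s/5 .
\]

Put $\ell=\log(1/P)>4$ and $\beta=P/(10\ell)$. Let $\mathcal B'$ be the intersection of $\mathcal B$ with an independent event of probability $t/(10\ell)\le1$. Then
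\[
\PP(\mathcal B')\le\beta,\qquad w:=\E[V^2;\mathcal B']\ge\frac{st}{50\ell}.
\]
Let $a=\sqrt{2\log(1/\beta)}$, so that $a^2\le4\ell$, and define
\[
U'=\big(a\sgn V+V\sqrt{\beta/w}\,\big)\mathbf 1_{\mathcal B'} .
\]
Only the joint law of $(V,U')$ matters below, so $U'$ can be redrawn from its conditional law given $V$. Its power is at most $2\beta a^2+2\beta\le P$.

Let $\psi(y)=\sgn(y)(|y|-a)_+$. This function is odd and satisfies $\psi(a+x)\ge x$ and $|\psi(a+x)|\le|x|$ for all real $x$. Also $\E\psi(Z)^2\le e^{-a^2/2}=\beta$. Therefore
\[
\E\, V\psi(Y')\ge\sqrt{\beta w},\qquad \E\,\psi(Y')^2\le3\beta .
\]
By \eqref{eq:cs}, $\Var\E[V|Y']\ge w/3\ge st/(150\ell)$. Finally, $\ell=t+\log(4/s)$ and $t>3$ give $t/\ell\ge2/(3\log(e/s))$.
\end{proof}

\begin{theorem}\label{thm:square}
In Setting-2, for every source in $\mathbb R^d$ and all $P$ and $\epsilon$ with $F_T>0$,
\[
F_S\ge\frac{F_T^2}{225\,d\,\log(ed/F_T)} .
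\]
For each $d\ge2$ there are sources and powers for which, at $\epsilon=0$, the fidelity $F_T>0$ is arbitrarily small and $F_S\le21F_T^2$.
\end{theorem}

\begin{proof}
Take a feasible team of fidelity $f>0$. By Lemma~\ref{lem:sim}(a), some coordinate has $\Var\E[V_i|U]\ge f^2\Var X/d$. As $\Var V_i\le f\Var X$, Lemma~\ref{lem:flash} applies to the standardized $V_i$ with $s\ge f/d$. It gives
\[
\Var\E[V_i|Y']\ge\frac{\Var\E[V_i|U]}{225\log(ed/f)} .
\]
Now use Lemma~\ref{lem:sim}(b) and let $f\to F_T$.

For the example, let $\theta\in\{0,1\}$ have mean $p$, and let $G$ be an independent fair sign. Put $X=(\theta G,\theta,0,\dots,0)$ and $P=p$. Then $p\le\Var X\le2p$, and $F_T\le p$ as in Theorem~\ref{thm:tight}. A team can send $U=\theta G$ and keep only $\sgn Y$, which is independent of $\theta$. Since $\E[\theta G\sgn Y]=p\,\PP(|Z|\le1)\ge2p/3$, we get $F_T\ge2p/9$.

An oblivious receiver publishes $\E[\theta|Y]$ as its second coordinate. This is independent of $\theta$ only if it is constant, so $Y$ is independent of $\theta$. In particular $\E_1Y^2\le1+p$, where $\E_1$ again denotes expectation given $\theta=1$. By Pinsker's inequality,
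\[
\Var\hat X=p^2\,\E_1\big(\E_1[G|Y]\big)^2\le2p^2I(G;Y|\theta=1)\le p^3 .
\]
Thus $F_S\le p^2\le21F_T^2$.
\end{proof}

\subsection{Two Transmitters}
In Setting-3 neither transmitter sees both variables, so Lemma~\ref{lem:sim}(b) is unavailable. The following lemma limits how far the second transmitter can steer the estimate away from $\theta$. Its proof reflects $\theta$ about $\rho X$.

\begin{lemma}\label{lem:reflect}
For every $n$ and every pair of encoders, the estimate $\hat X=\E[X|Y]$ and its distortion $D$ per symbol satisfy
\[
\E\langle\hat X,\theta\rangle\ge n\rho(1-2D).
\]
\end{lemma}
\begin{proof}
Let $\tilde\theta=\rho X-N=2\rho X-\theta$. Since $N$ is symmetric and independent of $(X,Y_1)$, the pairs $(Y_1,\tilde\theta)$ and $(Y_1,\theta)$ have the same law. For $z\in\mathbb R^n$ define
\[
\Psi(z)=\frac\nu\rho\log\E\Big[e^{(2\rho\langle X,z\rangle-\rho^2\|X\|^2)/(2\nu)}\,\Big|\,Y_1\Big].
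\]
For each value of $Y_1$ this function is smooth and convex, and Bayes' rule gives $\nabla\Psi(\theta)=\E[X|Y_1,\theta]$. The variable $\Psi(\theta)$ is integrable: it is at most $\|\theta\|^2/(2\rho)$, and Jensen's inequality gives an integrable lower bound. The Markov chain $X-(Y_1,\theta)-Y_2$ yields $\hat X=\E[\nabla\Psi(\theta)|Y]$.

Draw $\theta'$ from the law of $\theta$ given $Y$, independently of $(X,\theta)$ given $Y$. By convexity,
\[
\Psi(\tilde\theta)-\Psi(\theta')\ge\langle\nabla\Psi(\theta'),\tilde\theta\rangle-\langle\nabla\Psi(\theta'),\theta'\rangle .
\]
The left side has mean zero. The two inner products have means $\E\langle\hat X,\tilde\theta\rangle$ and $\E\langle X,\theta\rangle=n\rho$. Hence
\[
n\rho\ge\E\langle\hat X,\tilde\theta\rangle=2n\rho(1-D)-\E\langle\hat X,\theta\rangle ,
\]
which is the claim.
\end{proof}

The function
\[
\varphi(D)=\frac{\rho(1-2D)}{\sqrt{1-D}}
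\]
decreases from $\rho$ to $0$ on $[0,1/2]$. Let $D^*\in(0,1/2)$ solve $\varphi(D^*)=r$.

\begin{theorem}\label{thm:two}
In Setting-3 with $0<r<\rho$, we have $D_S^{(2)}\ge D^*$. Equality holds whenever $D^*<1-\rho^2$, and in particular for all such $r$ if $\rho^2\le1/2$.
\end{theorem}

\begin{remark}
As $r\to\rho$, the value $D^*$ is of order $\rho-r$, while \eqref{eq:team} is of order $(\rho-r)^2$. So the price of obliviousness is unbounded for every $\rho$. As $r\to0$, $D^*\to1/2$ while $D_T^{(2)}\to\rho^2$. The second transmitter still helps. If it is silent and the first adds Gaussian noise, the distortion is $1-r^2/\rho^2=D^*(3-4D^*)/(1-D^*)$, which is between two and three times $D^*$.
\end{remark}

\begin{proof}
Consider feasible encoders with distortion $D<1/2$. Lemma~\ref{lem:reflect}, \eqref{eq:corr} and $\E\|\hat X\|^2=n(1-D)$ give $\varphi(D)\le r$. This proves the lower bound.

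For equality, fix $D$ with $D^*<D<\min(\nu,1/2)$. We construct feasible encoders with distortion arbitrarily close to $D$. Transmitter 2 will decode a noisy copy of $X$ and send nearly the reflection $\tilde\theta$. Care is needed because the inspector sees the \emph{exact} conditional mean. Closeness in $L^2$ to a private estimate does not by itself bound its leakage.

\emph{Step 1: Gaussian variables.} Let $Z_1,\dots,Z_4$ be independent $\mathcal N(0,I_n)$ vectors, independent of $(X,\theta)$, and let $t=1/D-1/\nu>0$. For $\gamma\in(\rho,2\rho)$ and $\sigma\ge0$ put
\begin{align*}
A&=X+\sigma Z_1, & S&=\sqrt t\,X+Z_2,\\
W&=\sigma X+Z_3, & W'&=\sigma X+Z_4,\\
T&=\gamma A-\theta, & O&=(S,T,W).
\end{align*}
The vector $W'$ is used only in the analysis. Write $\var$ for variance per component. Let $L=\E[X|O]$, $D_0=\var(X|O)$ and $v=\var(A|S,\theta)$.

At $\sigma=0$ we have $T=(\gamma-\rho)X-N$, and so
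\[
\frac1{D_0}=1+t+\frac{(\gamma-\rho)^2}{\nu}<1+t+\frac{\rho^2}{\nu}=\frac1v=\frac1D .
\]
Moreover, $X-L$ is orthogonal to $T$, which gives $\frac1n\E\langle L,\theta\rangle=\rho-\gamma D_0$. As $\gamma\uparrow2\rho$, therefore, $D_0\to D$, and the correlation of $L$ with $\theta$ tends to $\varphi(D)\in(0,r)$. All these quantities are continuous in $\sigma$. So we can fix $\gamma$, and then $\sigma>0$, such that $D_0$ is as close to $D$ as we wish and
\begin{equation}\label{eq:choice}
\tfrac1nI(\theta;L)<\epsilon,\qquad v<\var(A|O,W').
\end{equation}
These choices do not depend on $n$, which now tends to infinity.

\emph{Step 2: The messages.} Take the lattice $\Lambda$ of Lemma~\ref{lem:lattice} for the variance $v$. Transmitter 1 sends $Y_1=(M,S,W)$, where $M=A\bmod\Lambda$. Let $G=A-\E[A|S,\theta]\sim\mathcal N(0,vI_n)$, with nearest lattice point $J$. From $(M,S,\theta)$, transmitter 2 computes $G\bmod\Lambda=G-J$, and hence $A-J$. It sends
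\[
Y_2=\gamma(A-J)-\theta=T-\gamma J .
\]

\emph{Step 3: The posterior covariance.} Let $K$ be the conditional covariance matrix of $X$ given $Y$. Let $\tilde L$ be obtained from the linear formula for $L$ by substituting $Y_2$ for $T$. By Lemma~\ref{lem:lattice}, $\E\|L-\tilde L\|^2=o(n)$, so
\begin{equation}\label{eq:trace}
\E\tr K\le\E\|X-\tilde L\|^2=nD_0+o(n).
\end{equation}

By \eqref{eq:choice}, given $(O,W')$ the vector $A$ is a known vector plus white Gaussian noise of variance greater than $v$. Adding independent noise on $\mathbb R^n/\Lambda$ does not reduce entropy, so $h(M|O,W')\ge h(G\bmod\Lambda)$. Since $h(M)\le\log\vol\Lambda$, Lemma~\ref{lem:lattice} gives $I(M;O,W')=o(n)$. As $Y$ is a function of $(O,M,J)$,
\begin{align*}
h(W'|Y)&\ge h(W'|O)-I(M;W'|O)-H(J)\\
&=\tfrac n2\log\big(2\pi e(1+\sigma^2D_0)\big)-o(n).
\end{align*}
Given $Y$, the vector $W'$ has covariance $I_n+\sigma^2K$. The maximum entropy bound thus gives
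\begin{equation}\label{eq:logdet}
\E\log\det(I_n+\sigma^2K)\ge n\log(1+\sigma^2D_0)-o(n).
\end{equation}

Let $\kappa$ be a uniformly chosen eigenvalue of $K$, and consider
\[
\frac{\sigma^2(\kappa-D_0)}{1+\sigma^2D_0}-\log\frac{1+\sigma^2\kappa}{1+\sigma^2D_0}.
\]
This is nonnegative, and it is bounded away from zero outside each neighborhood of $\kappa=D_0$. By \eqref{eq:trace} and \eqref{eq:logdet}, its mean tends to zero. So $\kappa\to D_0$ in probability. Fatou's lemma and \eqref{eq:trace} show that the distortion $\E\kappa$ tends to $D_0$. By orthogonality, $\E\|\hat X-\tilde L\|^2=o(n)$, and hence
\begin{equation}\label{eq:close}
\E\|\hat X-L\|^2=o(n).
\end{equation}
Also, $Y$ is a function of $(A,S,W,\theta)$. Hence $K\succeq cI_n$ with $c=\var(X|A,S,W,\theta)>0$, and Fatou's lemma gives
\begin{equation}\label{eq:det}
\E\log\det K\ge n\log D_0-o(n).
\end{equation}

\emph{Step 4: The leakage.} Let $R=(X,\theta,A,S)$. It determines $(M,S,Y_2)$ and is independent of $Z_3$. Fix $(M,S,Y_2)$. Observing $W$ then tilts the law of $X$ by the factor $\exp(\sigma\langle x,W\rangle-\sigma^2\|x\|^2/2)$. So $\hat X$ is a smooth function of $W$, with Jacobian $\sigma K\succeq\sigma cI_n$. This function is injective. A change of variables and \eqref{eq:det} give
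\begin{align}
h(\hat X|R)&=h(Z_3)+\E\log\det(\sigma K)\nonumber\\
&\ge\tfrac n2\log(2\pi e\sigma^2D_0^2)-o(n).\label{eq:jac}
\end{align}

The same derivative formula shows that $L=L_0+\sigma D_0Z_3$, where $L_0$ is linear in $R$. It also shows that $L_0$ contains the term $\sqrt t\,D_0Z_2$, so $\var(L_0|L,\theta)>0$. Substitute $\hat X$ for $L$ in the linear estimate of $L_0$ from $(L,\theta)$. By \eqref{eq:close} and the maximum entropy bound, $h(L_0|\hat X,\theta)\le h(L_0|L,\theta)+o(n)$. Hence
\begin{align*}
I(R;\hat X|\theta)&\ge I(L_0;\hat X|\theta)\ge I(L_0;L|\theta)-o(n)\\
&=h(L|\theta)-\tfrac n2\log(2\pi e\sigma^2D_0^2)-o(n).
\end{align*}
Adding \eqref{eq:jac}, we get $h(\hat X|\theta)\ge h(L|\theta)-o(n)$. By \eqref{eq:close} again, $h(\hat X)\le h(L)+o(n)$. Thus
\[
I(\theta;\hat X)\le I(\theta;L)+o(n),
\]
and by \eqref{eq:choice} the encoders are feasible for large $n$. Letting $D\downarrow D^*$ completes the proof.
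\end{proof}

\section{Conclusion}
We have compared the oblivious receiver of \cite{alb} with one that cooperates. With one transmitter and no side information, obliviousness at worst cubes the fidelity and triples the distortion, and both bounds are sharp for channels with input constraints. On the scalar Gaussian channel, for sources of fixed dimension, the cube improves to a square up to a logarithm. With two transmitters no constant factor survives, even for Gaussian data and noiseless links. We have not determined the best distortion factor for channels without input constraints or for the Gaussian channel, nor the exponent in Theorem~\ref{thm:square} for $d=1$. Lemma~\ref{lem:reflect} also applies when the two transmitters speak simultaneously, but our matching construction does not.

\end{document}
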